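\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\NP}{\ensuremath{\mathtt{NP}}}
\newcommand{\PPAD}{\ensuremath{\mathtt{PPAD}}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\GapNE}{\textup{\textsc{GapNE}}$_\eps$}
\newcommand{\GapWS}{\textup{\textsc{GapWSNE}}$_\eps$}
\newcommand{\FindNE}{\textup{\textsc{FindNE}}$_\eps$}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Sharp Thresholds for Support-Constrained Approximate Equilibria in
Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that one player of a polymatrix game is confined to a given set of
actions. We ask for which $\eps$ one can efficiently distinguish games that have
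an exact Nash equilibrium obeying this constraint from games in which no
$\eps$-approximate equilibrium obeys it. For games with constantly many actions
per player, we locate the threshold between \NP-hardness and polynomial time on
every minor-closed class of interaction graphs. For $\eps$-Nash equilibria it
takes three values. It is $0$ if the class has bounded treewidth. It is $1/4$
for every other proper class, such as the planar graphs, once three actions are
allowed. It is $1/2$ for the class of all graphs, where the number of actions
may depend on $\eps$. For $\eps$-well-supported equilibria with $m\ge3$ actions,
the threshold is $1-1/m$ on every minor-closed class of unbounded treewidth.

We then consider finding an $\eps$-Nash equilibrium that obeys the constraint,
given that an exact one exists. On general graphs, with no bound on the number
of actions, this problem is \NP-hard for $\eps<1/2$, \PPAD-complete for
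$\eps=1/2$ and slightly larger $\eps$, and solvable in polynomial time for
$\eps>2-\sqrt2$.
\end{abstract}

\section{Introduction}

A \emph{polymatrix game} places its players on the vertices of a graph and a
two-player game on each edge. A player uses the same strategy against all of her
neighbours and collects the sum of the resulting payoffs. Exact Nash equilibria
of these games are hard to compute, and so two relaxations are commonly used. In
an \emph{$\eps$-Nash equilibrium} ($\eps$-NE), no player can gain more than
$\eps$ by deviating. In an \emph{$\eps$-well-supported Nash equilibrium}
($\eps$-WSNE), each action in use earns within $\eps$ of a best response.

\paragraph{\bf Constrained approximate equilibria.}
A basic question about a game is whether some given behaviour can occur in
equilibrium. The simplest version asks for an equilibrium in which player~1 only
uses actions from a given set $S$. Deligkas, Fearnley and Savani~\cite{DFS17}
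call this the restricted support problem. They proved that its $\eps$-WSNE
version is \NP-complete for every $\eps\in(0,1)$, already for planar games of
degree three with four actions. They left the $\eps$-NE version open, and
predicted that it is hard only up to some constant $\eps<1$.

The equilibria that their reduction produces have regret exactly $\eps$. So the
reduction does not tell us how well an \emph{exact} constrained equilibrium can
be approximated. To study this we use the \emph{gap} version of the problem:
distinguish games that have an exact equilibrium obeying the constraint from
games that do not even have an $\eps$-approximate one.

\paragraph{\bf Our contribution.}
We determine the complexity of the gap problem, for both kinds of approximate
equilibrium, on every minor-closed class of graphs. Table~\ref{tab:main} shows
the result.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
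\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Interaction graphs} & \textbf{$\eps$-NE} & \textbf{$\eps$-WSNE}\\
\hline\hline
Bounded treewidth & no $\eps>0$ & no $\eps>0$\\ \hline
Any other proper minor-closed class & $\eps\le1/4$ & $\eps<1-1/m$\\ \hline
Maximum degree $\Delta$, for fixed $\Delta\ge3$ & $\eps\le1/4$ & $\eps<1-1/m$\\ \hline
All graphs & $\eps<1/2$ & $\eps<1-1/m$\\ \hline
\end{tabular}
\medskip
\caption{The values of $\eps\in(0,1)$ for which we prove the gap problem
\NP-hard. For all other values it is solvable in polynomial time. Here $m\ge3$
is a fixed bound on the number of actions. For $\eps$-NE on all graphs, the
hardness result takes $m$ large in terms of $\eps$. The first row follows from
known techniques~\cite{DFS17,OI16}.}
\label{tab:main}
\end{table}

The lower bounds at $1/4$ and $1-1/m$ hold for planar bipartite graphs of degree
three. Every lower bound also applies to the formulation in~\cite{DFS17}, which
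has the same $\eps$ on both sides. The algorithms apply only to the gap version.
For that version of the restricted support problem, the prediction
in~\cite{DFS17} is correct.

The two constants for $\eps$-NE have different causes. Suppose that a player and
her neighbours follow a prescribed equilibrium with probability about $p$, and
best respond otherwise. Then her regret is at most about $p(1-p)\le1/4$. Above
$1/4$ we can therefore let $p$ fall gradually from $1$ to $0$, and ignore the
players at which it reaches $0$. If the graph excludes a minor, we show that this
can be arranged so that the remaining players induce a graph of bounded
treewidth. On general graphs, player~1 can force almost half or more of the
probability onto prescribed actions throughout the game, and this enforces a
global condition until $\eps$ reaches $1/2$.

At $\eps=1/2$ the decision problem reduces to linear programming, but the
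\emph{search} problem stays hard. We show that, when player~1 may have many
actions, it changes from \NP-hard to \PPAD-complete at exactly this point. It
remains \PPAD-complete for some $\eps>1/2$, although unconstrained $\eps$-NEs can
then be found in polynomial time~\cite{DFSS17}. For $\eps>2-\sqrt2\approx0.586$
we give a polynomial-time algorithm.

\paragraph{\bf Related work.}
Gilboa and Zemel~\cite{GZ89} and Conitzer and Sandholm~\cite{CS08} proved
\NP-hardness for constrained exact equilibria of bimatrix games. For constant
$\eps$, the bimatrix lower bounds are quasi-polynomial and need stronger
assumptions~\cite{HK11,ABC13,BKW15,DFS16}. The closest of these to our work is by
Austrin, Braverman and Chlamtac~\cite{ABC13}. Under the planted clique
hypothesis, they found a threshold at $1/2$ for equilibria of high welfare.

For unconstrained polymatrix games, Rubinstein~\cite{R15} proved \PPAD-hardness
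for a small constant $\eps$. Deligkas, Fearnley, Hollender and
Melissourgos~\cite{DFHM} showed that the threshold for two-action $\eps$-WSNE is
$1/3$. With a support constraint, we show that it is $1/2$. They also proved
hardness of $\eps$-NE for $\eps<0.088$, while algorithms are known for
$\eps>1/2$~\cite{DFSS17} and, with two actions, for $\eps=0.191$~\cite{KM26}.
Approximation schemes for trees and for bounded treewidth were given
in~\cite{BLP15,OI16,DFS17}.

We use several ideas from earlier work. Mixing a given strategy with a best
response comes from Daskalakis, Mehta and Papadimitriou~\cite{DMP09}, and our
search algorithm follows Conitzer's analysis of fictitious play~\cite{C09}.
Deleting a light set of vertices to bound the treewidth is Baker's
method~\cite{B94}. The safe action Out appears in~\cite{DFS17}, and eliminating
actions against uniform play appears in~\cite{DFHM}. The list argument in
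Theorem~\ref{thm:planar} is familiar from promise constraint
satisfaction~\cite{BK22}. Our \PPAD-hardness proof adapts the repetition scheme
of Feige and Kilian~\cite{FK00}, and its error-reducing gadget is similar in
spirit to those of Daskalakis~\cite{D13} for relative approximations.

\section{Preliminaries}

A polymatrix game has players $1,\dots,n$, which are the vertices of a graph
$G$, and each player has at most $m$ actions. For each neighbour $j\in N(i)$,
player $i$ has a rational payoff matrix $A_{ij}$. Her payoff vector under a mixed
strategy profile $\sbf=(s_1,\dots,s_n)$ is
$\pbf_i(\sbf)=\sum_{j\in N(i)}A_{ij}s_j$. We assume that all entries of
$\pbf_i(\sbf)$ lie in $[0,1]$ for every $\sbf$. In the games built by our
reductions every player can obtain both $0$ and $1$, so they are also normalised
in the sense of~\cite{DFS17,DFSS17}.

The \emph{regret} of a strategy $t$ of player $i$ against $\sbf$ is
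\[
\reg_i(t,\sbf)=\max\pbf_i(\sbf)-t\cdot\pbf_i(\sbf).
\]
It is linear in $t$, convex in $\sbf$, and at most $1$. The profile $\sbf$ is an
$\eps$-NE if $\reg_i(s_i,\sbf)\le\eps$ for all $i$. It is an $\eps$-WSNE if
$\reg_i(a,\sbf)\le\eps$ for all $i$ and all $a\in\supp(s_i)$.

\begin{definition}
An instance consists of a game and a set $S$ of actions of player~1. A profile
is \emph{admissible} if $\supp(s_1)\subseteq S$. Fix $\eps\in(0,1)$.
\begin{itemize}
\item \GapNE: accept if there is an admissible exact NE, and reject if there is
no admissible $\eps$-NE.
\item \GapWS: accept if there is an admissible exact NE, and reject if there is
no admissible $\eps$-WSNE.
\item \FindNE: given that an admissible exact NE exists, find an admissible
$\eps$-NE.
\end{itemize}
\end{definition}

Our algorithms rest on two facts. Inequalities between vectors are
coordinatewise, and all proofs are in the appendices.

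\begin{lemma}
\label{lem:basic}
Let $\ybf$ be a strategy profile.
\begin{enumerate}
\item[(a)] If $\lambda\in[0,1]$ and $s_j\ge\lambda y_j$ for all $j\in N(i)$, then
$\reg_i(t,\sbf)\le\lambda\reg_i(t,\ybf)+1-\lambda$ for every $t$.
\item[(b)] For all $\lambda_1,\dots,\lambda_n\in[0,1]$ there is a profile $\sbf$
such that $s_i\ge\lambda_iy_i$ and $\reg_i(s_i,\sbf)=\lambda_i\reg_i(y_i,\sbf)$
for all $i$. Finding it reduces to finding an exact NE of a polymatrix game.
\end{enumerate}
\end{lemma}

A \emph{constraint system} has two disjoint sets of vertices, an alphabet
$\Sigma$ of labels, and a rational probability distribution on constraints. A
constraint names one vertex on each side and a set of permitted pairs of labels.
We assume that every vertex occurs in some constraint. The \emph{value} of a
labelling is the probability that it satisfies a random constraint. The PCP and
parallel repetition theorems give the following.

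\begin{theorem}[\cite{AS98,ALMSS98,Raz98}]
\label{thm:pcp}
For every $\eta>0$ there is an alphabet $\Sigma$ for which it is \NP-hard to
distinguish constraint systems with a labelling of value $1$ from those in which
every labelling has value at most $\eta$.
\end{theorem}

\section{Hardness of the decision problems}

\subsection{Planar games}

Fix $m\ge3$. We build a game that evaluates a monotone formula $\Phi$ with binary
gates. Each atom of $\Phi$ has the form $[h=a]$, where $h$ is an \emph{input
player} with $m$ actions, and $a$ is one of them. Input players are always
indifferent between their actions.

\paragraph{\bf Construction.}
A \emph{wire} is a set of actions of one player, and its \emph{value} is the
probability that she plays in this set. We add two further kinds of player, whose
payoffs depend only on wires created earlier.
\begin{itemize}
\item A \emph{reader} of wires $f_1,\dots,f_k$, where $k\le m-1$, has an action
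Out with payoff $1$. For each $j$ she also has an action whose payoff is the
value of $f_j$. When $k=1$ we call this action On.
\item A \emph{conjunction} of two wires with values $\alpha$ and $\beta$ has an
action On with payoff $0$, and two other actions with payoffs $1-\alpha$ and
$1-\beta$.
\end{itemize}
Each choice of pure actions for the input players determines an \emph{intended}
profile. A reader plays the action whose wire has value $1$, or Out if there is
none. A conjunction plays On if both wires have value $1$, and a best response
otherwise. Two wires are \emph{exclusive} if no intended profile gives both of
them value $1$. A reader will only ever read pairwise exclusive wires.

To keep the graph planar, we maintain a row of wires, each of which is the action
On of its own single-wire reader. For each input player $h$ we start with $m$
consecutive wires, one for each action. The wire for action $m$ reads $h$
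directly. For the others we create a path of readers $R_1,\dots,R_{m-1}$. Reader
$R_1$ reads actions $1,\dots,m-1$ of $h$ separately, and $R_{t+1}$ reads the
corresponding actions of $R_t$. The wire for action $t$ reads action $t$ of
$R_t$. We may then discard wires from the row, or apply these operations.
\begin{description}
\item[Copy.] Attach two single-wire readers to one wire.
\item[And.] Attach a conjunction to two adjacent wires, and read her action On.
\item[Or.] Attach a reader to two adjacent exclusive wires, and read the set of
her two actions other than Out.
\item[Swap.] Attach a reader $P$ to two adjacent exclusive wires. Let a reader
$Q$ read the two corresponding actions of $P$. Read the two corresponding actions
of $Q$ separately, and place the new wires in the opposite order.
\end{description}
A block of pairwise exclusive wires can be turned into any sequence of
disjunctions of non-empty subsets of them. We copy, then sort by swaps, then
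apply Or. Two copies of the same wire never have to be swapped.

It remains to cross wires that are not exclusive. A \emph{signal} is a pair of
adjacent wires $f^0,f^1$ of which exactly one has value $1$ in each intended
profile. From two adjacent signals $f$ and $g$ we obtain the four wires
$c^{ab}=f^a\wedge g^b$ as follows. First form the row
$f^1f^1f^0f^0g^0g^1g^0g^1$. Then, with $a=0$, perform the steps
\[
f^af^ag^0g^1\;\to\;f^ac^{a0}g^1\;\to\;f^ag^1c^{a0}\;\to\;c^{a1}c^{a0}.
\]
Move both copies of $f^1$ to the right of $c^{01}c^{00}$, and perform the same
steps with $a=1$. Every swap here exchanges exclusive wires. The four wires
$c^{ab}$ are pairwise exclusive. By taking disjunctions we can produce from them
the signal $f\wedge g$, the signal $f\vee g$, or the two signals $g,f$ in
exchanged order.

We now create one signal for each occurrence of an atom $[h=a]$. Its wire $f^1$
is the wire for $a$, and $f^0$ is the disjunction of the other wires of $h$. We
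permute these signals into the order of the leaves of $\Phi$, and evaluate
$\Phi$. Player~1 is a reader of the wire $f^1$ of the final signal, and
$S=\{\text{On}\}$. Finally, we subdivide every edge by a reader that relays the
wires read along that edge.

\paragraph{\bf Correctness.}
The same game serves for both kinds of equilibrium.

\begin{lemma}
\label{lem:formula}
The game has polynomial size and at most $m$ actions per player. Its graph is
planar and bipartite, with maximum degree three. Moreover:
\begin{enumerate}
\item[(a)] If pure actions of the input players satisfy $\Phi$, then the intended
profile is an admissible exact NE.
\item[(b)] If $\sbf$ is an $\eps$-WSNE with $\eps<1$ and $s_1(\mathrm{On})>0$,
then $\Phi$ is true when each atom $[h=a]$ is interpreted as $s_h(a)\ge1-\eps$.
\item[(c)] If $\sbf$ is an admissible $1/4$-NE, then $\Phi$ is true when each
atom $[h=a]$ is interpreted as $s_h(a)>1/2$.
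\end{enumerate}
\end{lemma}

When $\eps<1-1/m$, part (b) allows an input player to make at most $m-1$ of her
$m$ atoms true. This weak restriction is enough for hardness. We store each label
of a constraint system through all of its hash values in $\{1,\dots,m\}$. Any $m$
distinct labels are separated by some hash function, so at most $m-1$ labels of a
vertex can appear to be present.

\begin{theorem}
\label{thm:planar}
Fix $m\ge3$. On planar bipartite games of maximum degree three with at most $m$
actions, \GapWS{} is \NP-hard for every $\eps<1-1/m$, and \GapNE{} is \NP-hard
for every $\eps\le1/4$. On general graphs with two actions, \GapWS{} is \NP-hard
for every $\eps<1/2$.
\end{theorem}

\subsection{General games}
\label{sec:general}

\paragraph{\bf Construction.}
Given a constraint system, we create a \emph{group} of players, one for each
vertex $v$. Her actions include the labels in $\Sigma$. The payoff of label
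$\sigma$ is the probability that a random constraint involving $v$ is satisfied
by $\sigma$ together with the action of the other endpoint. Actions that are not
labels satisfy no constraint.

Let $\pi(v)$ be half the probability that a random constraint involves $v$, so
that $\pi$ is a distribution. Let $\val(\sbf)$ be the probability that a random
constraint is satisfied when actions are drawn from $\sbf$. Then
\begin{equation}
\label{eq:val}
\sum_v\pi(v)\sum_{\sigma\in\Sigma}s_v(\sigma)\,\pbf_v(\sbf)_\sigma=\val(\sbf).
\end{equation}
A labelling of value at least $\val(\sbf)$ can be computed from $\sbf$ by the
method of conditional expectations.

Give each player in the group an action Out with payoff $1$. Add player~1, who
has an action Out with payoff $1$ and an action In with payoff
$\sum_v\pi(v)s_v(\Sigma)$. Let $S=\{\text{In}\}$.

\paragraph{\bf Correctness.}
In an admissible $\eps$-NE the labels carry average probability at least
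$1-\eps$. If $\eps<1/2$, then they must also earn something.

\begin{theorem}
\label{thm:halfhard}
For every $\eps<1/2$ there is a constant $m$ such that \GapNE{} is \NP-hard for
games with at most $m$ actions.
\end{theorem}

\section{Algorithms for the decision problems}

\subsection{General games}

For well-supported equilibria we maintain a set $T_i$ of actions for each player.
Initially $T_1=S$, and every other $T_i$ contains all actions. While some
$a\in T_i$ has regret greater than $1-1/m$ against the profile that is uniform on
these sets, we delete $a$. We reject if a set becomes empty.

\begin{theorem}
\label{thm:wsalg}
If a game with at most $m$ actions has an admissible exact NE, then this
algorithm finds an admissible $(1-1/m)$-WSNE in polynomial time. Hence \GapWS{}
is solvable in polynomial time for $\eps\ge1-1/m$.
\end{theorem}

For $\eps$-NE we only examine the payoffs of player~1. We accept if some
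$a\in S$ is a best response to some profile, which is a linear feasibility
problem for each $a$.

\begin{theorem}
\label{thm:halfalg}
For $\eps\ge1/2$, \GapNE{} is solvable in polynomial time, with no bound on the
number of actions.
\end{theorem}

\subsection{Games that exclude a minor}

We start from the dynamic programming approach of~\cite{DFS17,OI16}, in a form
that allows some players to be ignored. Let $X$ and $U$ be disjoint sets of
players with $1\notin X$. A \emph{$\beta$-solution for $(X,U)$} is an admissible
profile in which each player in $X$ plays her first action, and each action used
by a player in $U$ has regret at most $\beta$.

\begin{lemma}
\label{lem:dp}
Fix $m$, $w$ and a rational $\delta>0$. Suppose that $G-X$ has treewidth at most
$w$. Given a rational $\alpha\ge0$, in polynomial time we can either find an
$(\alpha+4\delta)$-solution for $(X,U)$, or correctly report that there is no
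$\alpha$-solution.
\end{lemma}

Suitable sets $X$ are supplied by a theorem of DeVos et al.~\cite{DV04}, which
was made algorithmic by Demaine, Hajiaghayi and Kawarabayashi.

\begin{theorem}[\cite{DHK05}]
\label{thm:dhk}
For every graph $H$ and every $k\ge2$ there is a constant $w$ such that the
vertices of any $H$-minor-free graph can be partitioned, in polynomial time, into
$k$ parts so that deleting any one part leaves treewidth at most $w$.
\end{theorem}

\paragraph{\bf Influence.}
A player of high degree may be adjacent to every part, so graph distance cannot
tell us which part is safe to delete. We measure influence through payoffs
instead. Define
\[
\rho_{ij}(a)=\max_bA_{ij}(a,b)-\min_bA_{ij}(a,b),
\qquad
W_{ij}=\frac1m\sum_a\rho_{ij}(a),
\]
with $W_{ij}=0$ for non-neighbours. Write $W_i(Z)=\sum_{j\in Z}W_{ij}$. Since
payoffs lie in $[0,1]$, we have $\sum_j\rho_{ij}(a)\le1$, and so every row of $W$
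sums to at most $1$. Changing the strategies of the players in $Z$ changes each
payoff of $i$ by at most $mW_i(Z)$, and each regret by at most $2mW_i(Z)$.

Fix $\eps>1/4$ and a positive rational $\delta\le(\eps-1/4)/9$. Let
$r=\lceil1/\delta\rceil$ and $\theta=\delta/m$. For a set $X$ of players, define
\[
X_0=X,\qquad X_{t+1}=X_t\cup\{i:W_i(X_t)>\theta\}.
\]
We call $X$ \emph{remote} if $1\notin X_r$.

\begin{lemma}
\label{lem:remote}
In any partition of the players into more than $(r+1)/\theta^r$ parts, some part
is remote. The set of players at distance greater than $r$ from player~1 is also
remote.
\end{lemma}

\paragraph{\bf The algorithm.}
Find a remote set $X$ such that $G-X$ has bounded treewidth. Let $U$ be the set
of players outside $X_1$, and apply Lemma~\ref{lem:dp} with $\alpha=2\delta$.
Accept if it returns a solution. The next lemma shows that this is correct.

\begin{lemma}
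\label{lem:extend}
Let $X$ be remote, and let $U$ be the complement of $X_1$. If there is an
admissible exact NE, then there is a $2\delta$-solution for $(X,U)$. If there is
a $6\delta$-solution for $(X,U)$, then there is an admissible
$(1/4+9\delta)$-NE.
\end{lemma}

In $H$-minor-free graphs, Theorem~\ref{thm:dhk} and Lemma~\ref{lem:remote}
provide $X$. In graphs of bounded degree, we take $X$ to be the set of players at
distance greater than $r$ from player~1, and then $G-X$ has constant size.

\begin{theorem}
\label{thm:quarter}
Fix $m$ and $\eps>1/4$. Then \GapNE{} is solvable in polynomial time for games
with at most $m$ actions whose graphs exclude a fixed minor or have bounded
degree.
\end{theorem}

\paragraph{\bf The classification.}
A minor-closed class of unbounded treewidth contains every planar
graph~\cite{RS86}, so Theorem~\ref{thm:planar} applies to it. For bounded
treewidth, we use Lemma~\ref{lem:dp} with $X=\emptyset$, with $U$ containing all
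players, and with $\alpha=0$. Together with Theorems~\ref{thm:halfhard},
\ref{thm:wsalg}, \ref{thm:halfalg} and~\ref{thm:quarter}, this proves our main
result.

\begin{theorem}
\label{thm:main}
Let $\mathcal G$ be a minor-closed class of graphs, and fix $m\ge3$ and
$\eps\in(0,1)$. Consider games on graphs in $\mathcal G$ with at most $m$
actions.
\begin{enumerate}
\item If $\mathcal G$ has bounded treewidth, then \GapNE{} and \GapWS{} are
solvable in polynomial time.
\item If $\mathcal G$ has unbounded treewidth, then \GapWS{} is \NP-hard for
$\eps<1-1/m$, and solvable in polynomial time otherwise.
\item If $\mathcal G$ has unbounded treewidth and does not contain all graphs,
then \GapNE{} is \NP-hard for $\eps\le1/4$, and solvable in polynomial time
otherwise.
\item If $\mathcal G$ contains all graphs, then \GapNE{} is \NP-hard for
$\eps<1/2$ provided that $m$ is large enough in terms of $\eps$, and solvable in
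polynomial time for $\eps\ge1/2$.
\end{enumerate}
\end{theorem}

\section{Finding a constrained equilibrium}

The algorithm of Theorem~\ref{thm:halfalg} shows that an admissible $1/2$-NE
exists, but it does not find one. In this section we show that finding one is
\PPAD-complete. The idea is that the constraint can make each player waste half
of her probability. She must then spend the other half so well that she solves a
hard problem.

We reduce from \textsc{Pure-Circuit}. An instance has variables with values in
$\{0,1,\bot\}$, and each variable is the output of exactly one gate.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be $1$ if both
inputs are $0$, and must be $0$ if either input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output must be a
bit. If the input is a bit, then both outputs must equal it.
\end{itemize}
A solution always exists, and finding one is \PPAD-complete~\cite{DFHM}. To make
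sure that our instances have an admissible exact NE, we need the following
version of Theorem~\ref{thm:pcp}.

\begin{lemma}
\label{lem:decode}
For every $\eta>0$ there is an alphabet $\Sigma$ and a polynomial-time algorithm
that maps each \textup{\textsc{Pure-Circuit}} instance to a constraint system
with a labelling of value $1$. From any labelling of value greater than $\eta$, a
solution of the instance can be computed in polynomial time.
\end{lemma}

\paragraph{\bf Construction.}
Apply the lemma with $\eta=2^{-101}$. We use many disjoint groups of players for
the resulting system, with label payoffs as in Section~\ref{sec:general}. In
place of Out, the players of a group $u$ have two or three \emph{circuit
actions}, each marked with a bit. Let $u_b$ be the $\pi$-average probability of
the circuit actions marked $b$. A circuit action $a$ has payoff $1-c(a)/8$. Its
\emph{cost} $c(a)\in[0,1]$ is a linear function of the quantities $u'_b$ of other
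groups $u'$.

Player~1 has an action In with payoff $0$. For each group $u$, she also has an
action with payoff $u_0+u_1$. We set $S=\{\text{In}\}$. The groups are created by
three gadgets.
\begin{description}
\item[Split$(\alpha)$.] On input $u$, create two groups $L$ and $H$. In $L$, the
actions marked $0$ and $1$ cost $\alpha u_1$ and $u_0$. In $H$, they cost $u_1$
and $\alpha u_0$.
\item[Restore$(e)$.] On input $u$, apply Split$(2^7e)$. In the output group, the
actions marked $0$ and $1$ cost $L_1$ and $H_0$.
\item[Nor.] On inputs $u,u'$, the output group has an action marked $1$ of cost
$(u_1+u'_1)/2$, and two actions marked $0$ of costs $u_0$ and $u'_0$.
\end{description}
We implement a NOR gate by Nor, and a PURIFY gate by Split$(2^{-32})$. Each
output is passed through Restore$(2^{-28})$ and then Restore$(2^{-41})$. The last
of these groups represents the output variable of the gate.

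\paragraph{\bf Correctness.}
If every group plays a labelling of value $1$ and player~1 plays In, then we have
an admissible exact NE. Indeed, all labels in use earn $1$, and all actions of
player~1 earn $0$. The converse direction is the following lemma.

\begin{lemma}
\label{lem:ppad}
From any admissible $(1/2+2^{-101})$-NE of this game, a solution of the
\textup{\textsc{Pure-Circuit}} instance can be computed in polynomial time.
\end{lemma}

We have not tried to optimise this constant. Since \FindNE{} is a promise
problem, we call it \PPAD-complete when there are polynomial-time reductions both
to it and from it, for a \PPAD-complete problem.

\begin{theorem}
\label{thm:search}
On general graphs, with no bound on the number of actions, \FindNE{} is \NP-hard
for $\eps<1/2$, \PPAD-complete for $1/2\le\eps\le1/2+2^{-101}$, and solvable in
polynomial time for every fixed $\eps>2-\sqrt2$.
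\end{theorem}

\section{Further work}

The boundary between \PPAD-completeness and polynomial time for \FindNE{} lies
between $1/2+2^{-101}$ and $2-\sqrt2$, and we have not located it. We also do not
know the threshold for \GapNE{} on general graphs as a function of $m$, or the
thresholds for planar games with two actions. Our classification concerns the
restricted support constraint, and it would be interesting to have one for the
other constraints in~\cite{DFS17}. Finally, our results do not determine the
thresholds for unconstrained equilibria that are left open in~\cite{DFHM}.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
For (a), write $s_j=\lambda y_j+(1-\lambda)s'_j$ for each $j\in N(i)$, where
$s'_j$ is a mixed strategy. The claim follows from convexity and
$\reg_i(t,\sbf')\le1$.

For (b), take an exact NE $(z_1,\dots,z_n)$ of the game with matrices
\[
A'_{ij}(a,b)=\lambda_j(A_{ij}y_j)_a+(1-\lambda_j)A_{ij}(a,b),
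\]
and set $s_i=\lambda_iy_i+(1-\lambda_i)z_i$. The payoff vector of $i$ in that
equilibrium is $\pbf_i(\sbf)$. Hence $\reg_i(z_i,\sbf)=0$, and the claim follows
because regret is linear in the player's own strategy.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:formula}}

\begin{proof}
Each operation attaches a small tree below one wire or two adjacent wires of the
row, so it preserves planarity. A player who enters the row has degree one and
later gains at most two edges. All other players have degree at most three by
construction. Subdividing every edge makes the graph bipartite. Permuting the
signals takes quadratically many exchanges, so the size is polynomial. To
normalise an input player, give her payoff $1$ if a designated neighbour plays
Out and $0$ otherwise, whatever her own action.

For (a), every reader earns $1$ in the intended profile. Every conjunction plays
a best response, since all of her actions earn $0$ when both wires have value
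$1$. The intended values of the signals evaluate $\Phi$, so player~1 plays On.

For (b), call a wire \emph{live} if its value is at least $1-\eps$. For (c), call
it live if its value is greater than $1/2$. In both cases we claim:
\begin{itemize}
\item If a set $T$ of actions of a reader is live and does not contain Out, then
some action in $T$ reads a live wire.
\item If the action On of a conjunction is live, then both of her wires are live.
\end{itemize}
Suppose that one of these conclusions fails. In case (b), all the actions
concerned have regret greater than $\eps$, so none of them is played. In case
(c), they all have regret at least $1/2$. They are played with total probability
greater than $1/2$, so the player has regret greater than $1/4$. Both are
contradictions.

The same argument shows that the wire read by player~1 is live. Now trace live
wires backwards. The wire $f^1$ of an exchanged signal can be live only if the
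original $f^1$ is live. For a signal $f\wedge g$, the wire with superscript $1$
can be live only if $f^1$ and $g^1$ are both live. For $f\vee g$, at least one of
them must be live. For an atom $[h=a]$, the action $a$ of $h$ must be live. So
$\Phi$ is true under the stated interpretation.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:planar}}

\begin{proof}
Take a constraint system from Theorem~\ref{thm:pcp} with $\eta=1/m^2$. We may
assume that every constraint permits some pair. For each vertex $v$ and each
function $h:\Sigma\to\{1,\dots,m\}$, create an input player $(v,h)$. There are
constantly many of these for each vertex. Let
\[
\Lambda_{v,\sigma}=\bigwedge_h\,[(v,h)=h(\sigma)],
\qquad
\Phi=\bigwedge_{(u,v,R)}\ \bigvee_{(\sigma,\tau)\in R}
(\Lambda_{u,\sigma}\wedge\Lambda_{v,\tau}),
\]
where $(u,v,R)$ ranges over the constraints, and $R$ is the set of permitted
pairs.

If a labelling $v\mapsto\sigma_v$ has value $1$, let player $(v,h)$ play
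$h(\sigma_v)$. This satisfies $\Phi$, so there is an admissible exact NE.

Conversely, let $\sbf$ be an admissible $\eps$-WSNE with $\eps<1-1/m$, or an
admissible $1/4$-NE. By Lemma~\ref{lem:formula} and monotonicity, $\Phi$ is true
when an atom is interpreted as saying that its action has probability greater
than $1/m$. Let $L(v)$ be the set of $\sigma$ for which $\Lambda_{v,\sigma}$ is
true. If $L(v)$ contained $m$ labels, then some $h$ would map them onto
$\{1,\dots,m\}$, and the probabilities of player $(v,h)$ would sum to more than
$1$. Hence $|L(v)|\le m-1$. Every constraint permits a pair from the lists of its
endpoints. Choosing a random label from each list gives expected value at least
$1/(m-1)^2>\eta$.

For $m=2$ we use the same formula, but evaluate it directly. Each atom is read by
a single-wire reader. Each gate is a player with actions On and Out, whose inputs
are on with probabilities $\alpha$ and $\beta$. At an AND gate, On pays $0$ and
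Out pays $1-(\alpha+\beta)/2$. At an OR gate, On pays $(\alpha+\beta)/2$ and Out
pays $1/2$. Player~1 reads the output. Correct evaluation on pure inputs is an
exact NE.

Now consider an $\eps$-WSNE with $\eps<1/2$. An AND gate can use On only if
$\alpha+\beta>1$, which makes both probabilities positive. An OR gate can use On
only if $\alpha+\beta>0$. The reader of an atom can use On only if its action has
probability greater than $1/2$. The list argument above therefore
applies.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:halfhard}}

\begin{proof}
Apply Theorem~\ref{thm:pcp} with $0<\eta<1-2\eps$. If the group plays a labelling
of value $1$ and player~1 plays In, then every player earns $1$. This is an
admissible exact NE.

Conversely, let $\sbf$ be an admissible $\eps$-NE, and let
$\mu=\sum_v\pi(v)s_v(\Sigma)$. The regret of player~1 is $1-\mu$, so
$\mu\ge1-\eps$. By~\eqref{eq:val}, the $\pi$-average regret of the group is
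$\mu-\val(\sbf)$. Hence $\val(\sbf)\ge1-2\eps>\eta$.\qed
\end{proof}

\section{Proofs of Theorems~\ref{thm:wsalg} and~\ref{thm:halfalg}}

\begin{proof}[of Theorem~\ref{thm:wsalg}]
The algorithm makes at most $nm$ deletions. If it does not reject, then the final
uniform profile is an admissible $(1-1/m)$-WSNE. Let $\ybf$ be an admissible
exact NE. We show that $\supp(y_i)\subseteq T_i$ holds throughout, so that the
algorithm does not reject. This holds initially. While it holds, the uniform
profile $\sbf$ satisfies $s_j\ge y_j/m$ for all $j$. By
Lemma~\ref{lem:basic}(a), each action in $\supp(y_i)$ has regret at most $1-1/m$
against $\sbf$, and is not deleted.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:halfalg}]
An admissible exact NE shows that some $a\in S$ is a best response to some
profile. Conversely, suppose that $a\in S$ is a best response to $\ybf$. We may
set $y_1=a$, since this does not affect $\pbf_1(\ybf)$. Apply
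Lemma~\ref{lem:basic}(b) with $\lambda_1=1$ and $\lambda_i=1/2$ for $i\ne1$. The
resulting profile is admissible, and each player $i\ne1$ has regret at most
$1/2$. By Lemma~\ref{lem:basic}(a), so does player~1.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:dp}}

\begin{proof}
A \emph{grid strategy} is one whose probabilities are multiples of $1/K$, where
$K=\lceil m/\delta\rceil$. Every strategy is within total variation distance
$\delta$ of a grid strategy whose support is contained in its own. Rounding all
strategies in this way changes the payoff of action $a$ of player $i$ by at most
$\delta\sum_j\rho_{ij}(a)\le\delta$. So it turns an $\alpha$-solution into an
$(\alpha+2\delta)$-solution.

We also round payoffs. Each term $(A_{ij}y_j)_a$ is the constant
$\min_bA_{ij}(a,b)$ plus an \emph{excess} in $[0,\rho_{ij}(a)]$. Round each
excess down to a multiple of $\delta/n$. This lowers each payoff by at most
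$\delta$, and so changes each regret by at most $\delta$. Say that a player
\emph{passes} if all of her actions in use have rounded regret at most
$\alpha+3\delta$.

We search for an admissible grid profile, with the players in $X$ fixed, in which
all players in $U$ pass. If there is an $\alpha$-solution then such a profile
exists, and any such profile is an $(\alpha+4\delta)$-solution.

Compute a tree decomposition of $G-X$ of width at most $w$~\cite{Bod96}. Put it
into the usual form, with introduce, forget and join nodes, and with empty bags
at the root and leaves. A \emph{state} at a node specifies a grid strategy for
each player in the bag, with player~1 confined to $S$. For each of these players
and each of her actions, it also specifies the sum of the rounded excesses from
her neighbours that have already been forgotten. Each sum takes at most
$n/\delta+1$ values, so there are polynomially many states.

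Working upwards, we compute the states that are realised by some choice of grid
strategies in which all forgotten players in $U$ pass. An introduced player
starts with zero sums. At a join node we combine states with equal strategies by
adding their sums. When a player is forgotten, each of her neighbours is
forgotten, in the bag, or in $X$. We can therefore test whether she passes, and
then add her contributions to the sums of her neighbours in the bag. The required
profile exists exactly when the root has a realised state, and it can be
recovered by tracing back through the tables.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:remote}}

\begin{proof}
Let $h_t(i)=\sum_{k=0}^t\sum_{j\in X}(W^k)_{ij}$. We claim that
$h_t(i)\ge\theta^t$ for all $i\in X_t$. This is clear for $t=0$. If $i\in X_t$,
then $h_{t+1}(i)\ge h_t(i)\ge\theta^{t+1}$. If $i\in X_{t+1}\setminus X_t$, then
\[
h_{t+1}(i)\ge\sum_jW_{ij}h_t(j)\ge W_i(X_t)\,\theta^t\ge\theta^{t+1}.
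\]
So $X$ is remote whenever $h_r(1)<\theta^r$.

The rows of $W$ sum to at most $1$. As $X$ ranges over the parts of a partition,
the values $h_r(1)$ therefore sum to at most $r+1$. This proves the first
statement. For the second, $h_r(1)=0$ when $X$ contains only players at distance
greater than $r$ from player~1.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:extend}}

\begin{proof}
Take an admissible exact NE, and switch each player in $X$ to her first action.
Every $i\in U$ has $W_i(X)\le\theta$, so her regrets change by at most
$2m\theta=2\delta$. This gives a $2\delta$-solution.

Now let $\ybf$ be a $6\delta$-solution. Define the \emph{level} $\ell(i)$ to be
the least $t$ with $i\in X_t$, or $r$ if $i\notin X_r$. Let $\sbf$ be the profile
given by Lemma~\ref{lem:basic}(b) for $\lambda_i=\ell(i)/r$. Since $X$ is remote,
we have $\lambda_1=1$, and so $\sbf$ is admissible. A player of level at most $1$
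has regret at most $1/r\le\delta$.

Consider a player $i$ of level $t\ge2$. She is not in $X_{t-1}$, so $i\in U$ and
$W_i(X_{t-2})\le\theta$. Obtain $\sbf'$ from $\sbf$ by switching every
$j\in X_{t-2}$ to $y_j$. Then $s'_j\ge\frac{t-1}{r}y_j$ for all $j$. By
Lemma~\ref{lem:basic}(a),
\[
\reg_i(y_i,\sbf)\le\reg_i(y_i,\sbf')+2\delta
\le1-\frac{t-1}{r}+8\delta\le1-\lambda_i+9\delta .
\]
Therefore $\reg_i(s_i,\sbf)\le\lambda_i(1-\lambda_i)+9\delta\le1/4+9\delta$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:decode}}

We use the assignment tester of Dinur~\cite[Section~9]{Din07}. This is a
polynomial-time algorithm that maps a Boolean circuit to a list of two-variable
constraints. The variables are the input bits of the circuit, together with
auxiliary variables over a fixed alphabet. Every accepted input extends to an
assignment that satisfies all constraints. For an absolute constant $\gamma_0>0$,
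every extension of an input at relative distance $d$ from the accepted inputs
violates at least a $\gamma_0d$ fraction of the constraints.

\begin{proof}
Fix a binary code that can be encoded, and decoded from a constant fraction of
errors, in polynomial time~\cite{Sp96}. Apply the tester to a circuit that
accepts exactly the encodings of solutions of the \textsc{Pure-Circuit} instance.
We obtain a satisfiable list of constraints, which we call \emph{clauses}. There
is a constant $\gamma\in(0,1]$ such that any assignment violating less than a
$\gamma$ fraction of the clauses can be decoded to a solution. Call such an
assignment \emph{useful}.

\paragraph{The constraint system.}
A \emph{slot} $\omega$ is a clause together with one of its two positions, and
$\var(\omega)$ is the variable in that position. Slots are drawn uniformly at
random. Let $k<q$ be constants chosen below. On each side there is a vertex for
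each $q$-tuple of clauses. A label gives a local assignment for each of the $q$
coordinates, and it is \emph{valid} if each of these satisfies its clause.

To draw a constraint, choose a random $k$-element set $I\subseteq\{1,\dots,q\}$.
For each $i\in I$, let $x_i$ be the variable of an independent random slot. Then,
independently for the two sides, draw $q$ independent slots
$\omega_1,\dots,\omega_q$ conditioned on $\var(\omega_i)=x_i$ for $i\in I$. The
clauses of these slots form the vertex. The constraint permits two valid labels
if, for each $i\in I$, they give $x_i$ the same value in coordinate $i$. A
satisfying assignment of the clauses gives a labelling of value $1$.

Take any labelling. We may assume that its labels are valid. Consider one side,
and run the experiment with $|I|=t$. Given $I$ and $x$, let $E_a$ be the event
that the label gives the values $a$ to $(x_i)_{i\in I}$. Define
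\[
Q_t=\mathbb E_{I,x}\sum_a\Pr[E_a]^2 .
\]
By the Cauchy--Schwarz inequality, the value of the labelling is at most the
larger of the two sides' values of $Q_k$.

\paragraph{Decoding.}
For each side, each $(I,x,a)$ with $|I|<k$, and each $i\notin I$, define a
\emph{candidate} assignment $g$. It gives each variable $\xi$ its most likely
value in coordinate $i$, conditioned on $E_a$ and $\var(\omega_i)=\xi$. If this
condition has probability zero, it gives $\xi$ any value. All candidates can be
computed in polynomial time. Suppose that none is useful. We claim that, on both
sides and for all $t<k$,
\begin{equation}
\label{eq:rep}
Q_{t+1}\le(1-\gamma/2)\,Q_t+3/\sqrt{q-t}.
\end{equation}
Since $Q_0=1$, this gives $Q_k\le(1-\gamma/2)^k+6/(\gamma\sqrt{q-k})$. Choose
$k$, and then $q$, so that this is at most $\eta$. Then every labelling of value
greater than $\eta$ has a useful candidate, which proves the lemma.

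To prove~\eqref{eq:rep}, fix $(I,x,a)$ with $|I|=t$, and let $E=E_a$ and
$P=\Pr[E]$. For $i\notin I$, let $\sigma_i$ be the standard deviation of
$\Pr[E\mid\omega_i]$. The slots are independent, so the random variables
$\Pr[E\mid\omega_i]-P$ are projections of the indicator of $E$ onto mutually
orthogonal subspaces. Hence $\sum_{i\notin I}\sigma_i^2\le P$.

Fix $i\notin I$. Conditioned on $\var(\omega_i)=\xi$, let $z_b(\xi)$ be the
probability that $E$ occurs and coordinate $i$ gives $\xi$ the value $b$. Put
$z=\sum_bz_b$ and $z^*=\max_bz_b$. As a function of $\xi=\var(\omega_i)$, the
quantity $z$ has mean $P$ and standard deviation at most $\sigma_i$. The
contribution of $(I,x,a,i)$ to $Q_{t+1}$ is
\[
\mathbb E_\xi\sum_bz_b^2\le\mathbb E_\xi[zz^*]
=P\,\mathbb E_\xi[z^*]+\mathbb E_\xi[(z-P)z^*]
\le P\,\mathbb E_\xi[z^*]+\sigma_i(P+\sigma_i).
\]

The quantity $P-\mathbb E_\xi[z^*]$ is the probability that $E$ occurs and
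coordinate $i$ disagrees with the candidate $g$ on $\var(\omega_i)$. If $g$
violates the clause of $\omega_i$, then a valid label disagrees with $g$ in at
least one of the two positions. Neither $E$ nor the label depends on the position
of $\omega_i$. Therefore
\[
P-\mathbb E_\xi[z^*]\ge
\tfrac12\Pr[E\text{ and $g$ violates the clause of }\omega_i]
\ge\tfrac12(\gamma P-\sigma_i).
\]
The contribution is thus at most
$(1-\gamma/2)P^2+\frac32\sigma_iP+\sigma_i^2$. Averaged over $i\notin I$, the
quantity $\sigma_i^2$ is at most $P/(q-t)$, and $\sigma_i$ is at most
$1/\sqrt{q-t}$. The values of $P$ sum to $1$ over all $a$. Summing over $a$ and
averaging over $(I,x)$ gives~\eqref{eq:rep}.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:ppad}}

\begin{proof}
Let $\eps=1/2+\eta$, and let $\sbf$ be an admissible $\eps$-NE. If some group has
$\val(\sbf)>\eta$, then Lemma~\ref{lem:decode} gives a solution. So assume that
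no group does.

Fix a group $u$. Let $t(a)$ be the $\pi$-average probability of circuit action
$a$, and put
\[
t=u_0+u_1,\qquad C=\sum_at(a)c(a),\qquad c^*=\min_ac(a).
\]
The regret of player~1 gives $t\le\eps$. Every player in the group can earn
$1-c^*/8$. By~\eqref{eq:val}, their average payoff is at most $\eta+t-C/8$. Hence
\[
1-c^*/8-\eta-t+C/8\le\eps .
\]
Using $c^*\le1$ and $C\ge0$, and then using $t\le\eps$, we obtain
\begin{equation}
\label{eq:cost}
u_0+u_1\ge1/4\qquad\text{and}\qquad C\le c^*+24\eta\le c^*+2^{-96}.
\end{equation}

Say that $u$ \emph{holds $b$ with error $e$} if $u_{1-b}\le e$. When $e\le1/8$,
this implies $u_b\ge1/8$. From~\eqref{eq:cost} we get the following rule.
\begin{quote}
Let $\beta\ge2^{-96}$. If some circuit action costs at most $\beta$, and all
actions marked $1-b$ cost at least $\kappa>0$, then the group holds $b$ with
error $2\beta/\kappa$.
\end{quote}
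We apply this rule to each gadget. For the parameters used in the construction,
the smallest $\beta$ that occurs is $2^{-96}$.

\paragraph{Split$(\alpha)$.}
If $u_0\ge1/8$, then $L$ holds $0$ with error $16\alpha$. If $u_1\ge1/8$, then
$H$ holds $1$ with error $16\alpha$. One of these cases always applies. Suppose
also that $u$ holds $0$ with error $e\le1/8$. In $L$, the two costs are at most
$\alpha e$ and at least $1/8$, so $L$ holds $0$ with error $16\alpha e$. In $H$,
they are at most $e$ and at least $\alpha/8$, so $H$ holds $0$ with error
$16e/\alpha$. If $u$ holds $1$, the same bounds apply with $L$ and $H$ exchanged.

\paragraph{Restore$(e)$.}
Suppose that $u$ holds $0$ with error $e$. Since $\alpha=2^7e$, we have
$L_1\le2^{11}e^2$ and $H_1\le1/8$, and so $H_0\ge1/8$. The output therefore holds
$0$ with error $2^{15}e^2$. The case of $1$ is symmetric. Our two Restore gadgets
thus reduce error $2^{-28}$ first to $2^{-41}$ and then to $2^{-67}$.

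\paragraph{Nor.}
If both inputs hold $0$ with error $e$, then the output holds $1$ with error
$16e$. If either input holds $1$ with error $e$, then one action marked $0$ costs
at most $e$, and the action marked $1$ costs at least $1/16$. So the output holds
$0$ with error $32e$.

\medskip
Give a \textsc{Pure-Circuit} variable the value $b$ if its group holds $b$ with
error $2^{-64}$, and give it $\bot$ otherwise. This is well defined
by~\eqref{eq:cost}. With $e=2^{-64}$ and $\alpha=2^{-32}$, the gadgets Nor and
Split produce every bit required by their gates with error at most $2^{-28}$. The
Restore gadgets reduce this error below $2^{-64}$. Hence every gate is
satisfied.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:search}}

\begin{proof}
An algorithm for \FindNE{} solves \GapNE, since we can check its output. So
Theorem~\ref{thm:halfhard} gives \NP-hardness for $\eps<1/2$.
Lemma~\ref{lem:ppad} gives \PPAD-hardness for $\eps\le1/2+2^{-101}$. For
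$\eps\ge1/2$, the proof of Theorem~\ref{thm:halfalg} reduces \FindNE{} to finding
an exact NE of a polymatrix game, which is in \PPAD~\cite{EY10}.

Now let $2-\sqrt2<\eps<1$. By decreasing $\eps$ slightly, we may assume that it
is rational. Use linear programming to find $a\in S$ and a profile $\ybf$, with
$y_1=a$, such that $a$ is a best response to $\ybf$. Fix an integer $T$, and let
$\tau=\eps/T$ and $\lambda_t=1-\eps+t\tau$. Start from $\sbf^0=\ybf$. For
$0\le t<T$, let $\bbf^t$ be a pure profile in which player~1 plays $a$ and every
other player best responds to $\sbf^t$. Set
\[
\sbf^{t+1}=\frac{\lambda_t\sbf^t+\tau\bbf^t}{\lambda_{t+1}} .
\]
The profile $\sbf^T=(1-\eps)\ybf+\tau\sum_{t<T}\bbf^t$ is admissible, and
$\sbf^T\ge\lambda_t\sbf^t$ for every $t$.

By Lemma~\ref{lem:basic}(a), player~1 has regret at most $1-\lambda_0=\eps$. For
$i\ne1$, the same lemma shows that $b^t_i$ has regret at most $1-\lambda_t$
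against $\sbf^T$. The regret of $i$ is therefore at most
\[
1-\eps+\tau\sum_{t=0}^{T-1}(\eps-t\tau)=1-\eps+\frac{\eps^2(T+1)}{2T}.
\]
Since $\eps>2-\sqrt2$, we have $1-\eps+\eps^2/2<\eps$. So the bound is at most
$\eps$ when $T$ is a sufficiently large constant.\qed
\end{proof}

\end{document}
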